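\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\RS}{\phi_{\mathsf{RS}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dr}{\mathsf{d}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Finite Size Corrections at Every Signal-to-Noise Ratio\\ in the Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of the replica-symmetric formula for the rank-one spiked Wigner model. El Alaoui, Krzakala and Jordan proved, under conditions that exclude phase transitions, that the Kullback--Leibler divergence between the planted and null models differs from its replica-symmetric value by a constant. We treat every bounded prior and every signal-to-noise ratio. The correction is either $O(\log N)$ or asymptotic to a multiple of a power of $N$, and we compute the power and the multiple. If the replica-symmetric potential has a unique maximum, of order $p\ge4$ and at a positive overlap, the power is $(p-2)/(2p-2)$. All of these exponents $1/3,2/5,3/7,\dots$ occur. If such a maximum is at zero overlap, the power is $(p-3)/(2p-3)$, and the rescaled log-likelihood ratio converges to the supremum of an integrated Brownian motion with polynomial drift. In both cases we obtain the scaling function in the critical window. At first-order transitions the power is $1/2$. The proofs combine Gaussian interpolation with a form of the cavity method that remains informative when the cavity equations are singular.
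\end{abstract}

\section{Introduction}

The spiked Wigner model is a basic model of principal component analysis under strong noise. To leading order in the dimension $N$, its information-theoretic limits are described by a one-dimensional variational problem, the replica-symmetric ($\mathsf{RS}$) formula \cite{KXZ,BDM,LM}. El Alaoui, Krzakala and Jordan \cite{EKJ} found the next term, which is of constant order, by solving a linear system of cavity equations. That system becomes singular at a critical point, and their formula diverges there. In this paper we determine what replaces it.

\subsection{Setup and summary of the results}

Let $P$ be a probability measure on $[-b,b]$ that is not a point mass, and let $\x^*\sim P^{\otimes N}$. We observe
\[
Y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,
\]
with independent standard Gaussian $W_{ij}$. Let $\P_\lambda$ be the law of $\bm Y$, and put
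\[
L(\bm Y;\lambda)=\frac{\dd\P_\lambda}{\dd\P_0}(\bm Y),\qquad D_N(\lambda)=\E_{\P_\lambda}\log L(\bm Y;\lambda).
\]
The mutual information between $\x^*$ and $\bm Y$ is $\lambda(N-1)(\E x_1^{*2})^2/4-D_N(\lambda)$. The free energy $D_N(\lambda)/N$ tends to the $\mathsf{RS}$ formula $\RS(\lambda)$, and our object is the \emph{finite-size correction}
\[
\Delta_N(\lambda)=D_N(\lambda)-N\RS(\lambda).
\]

By \cite[Theorem 2]{EKJ}, $\Delta_N(\lambda)$ converges to a constant when $\lambda$ is below the reconstruction threshold, and also above it provided that $P$ is asymmetric and $\RS$ is twice differentiable at $\lambda$. For general $(P,\lambda)$, the best estimate we know of is $-K\le\Delta_N(\lambda)\le K\sqrt N\log N$, due to El Alaoui and Krzakala \cite{EK}. Theorem~\ref{thm:main} below makes no assumption on $(P,\lambda)$. It identifies all cases in which $\Delta_N$ is not $O(\log N)$, and gives an asymptotic equivalent in each. Its main content concerns degenerate maxima of the $\mathsf{RS}$ potential, which produce an infinite family of exponents. Theorem~\ref{thm:law} gives the limit law of $\log L$ when the degenerate maximum is at the origin.

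Below the threshold, $\log L$ is asymptotically Gaussian \cite{EKJ,EKJ2}; see \cite{CHL} for universality. Du and Huang \cite{DH} recently proved Gaussian fluctuations of order $\sqrt{\log N}$ for the critical Sherrington--Kirkpatrick model, and \cite{CLSX} treats the critical window. In our terms those works concern the Rademacher prior under $\P_0$, where the maximum has order three and no power of $N$ appears. Physicists have argued that terminal critical points of glassy systems coupled to a reference configuration behave like those of the random field Ising model \cite{FP13,BCTT}. Our results at positive overlap have the same form as the critical fluctuations of the random field Curie--Weiss model \cite{AP}, and so confirm that picture in the present setting.

\subsection{Background}

\paragraph{The scalar channel.} Let $x^*\sim P$ and $y_r=rx^*+B_r$, where $B$ is an independent standard Brownian motion. Put
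\[
\ell_r(y)=\log\int e^{yx-rx^2/2}\,\dd P(x),\qquad \psi(r)=\E\,\ell_r(y_r).
\]
Let $m_r$ and $v_r$ be the mean and variance of $x^*$ given $y_r$, and let $\xi_r=2x^*m_r-m_r^2$. The function $\psi$ is smooth, convex and strictly increasing on $[0,\infty)$, and \cite{GWSV}
\[
g(r):=2\psi'(r)=\E m_r^2=\E\xi_r,\qquad g'(r)=\E v_r^2 .
\]
We also need $\sigma_r^2:=\Var\xi_r=\Var(m_r^2)+4\E[m_r^2v_r]$, which is positive for $r>0$.

\paragraph{The $\mathsf{RS}$ formula and the order of a maximizer.} The potential and the formula are
\[
F(\lambda,q)=\psi(\lambda q)-\frac{\lambda q^2}4,\qquad \RS(\lambda)=\max_{q\ge0}F(\lambda,q).
\]
Every maximizer satisfies $q=g(\lambda q)\le b^2$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:order}
For $\lambda>0$, the function $F(\lambda,\cdot)$ has finitely many maximizers. For each maximizer $q^*$ there are an integer $p\ge2$ and a number $\kappa>0$ such that
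\[
F(\lambda,q)=\RS(\lambda)-\kappa(q-q^*)^p+O(|q-q^*|^{p+1}).
\]
\end{lemma}

We call $p$ the \emph{order} of $q^*$. It is even if $q^*>0$. If $q^*=0$ then $P$ is centered, and we rescale $P$ and $\lambda$ so that $P$ has unit variance. With this convention, $q^*=0$ and $p\ge3$ force $\lambda=1$. The hypotheses of \cite[Theorem 2]{EKJ} imply that the maximizer is unique and of order two.

Throughout, $z$ is a standard Gaussian variable. The constants $K,c>0$ may depend on $P$, $\lambda$ and other fixed parameters, but not on $N$.

\section{Main results}

\subsection{Finite size corrections to the $\mathsf{RS}$ formula}

\begin{theorem}\label{thm:main}
Let $\lambda>0$.
\begin{enumerate}
\item[(i)] If the maximizer $q^*$ is unique, positive and of order $p\ge4$, then with $\sigma=\sigma_{\lambda q^*}$,
\[
N^{-\frac{p-2}{2p-2}}\Delta_N(\lambda)\longrightarrow (p-1)\kappa\Big(\frac{\lambda\sigma}{2p\kappa}\Big)^{\frac p{p-1}}\E|z|^{\frac p{p-1}} .
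\]
More generally, for every $\theta\in\R$,
\begin{equation}\label{eq:window}
\frac{D_N(\lambda+\theta/\sqrt N)-N\RS(\lambda)-\sqrt N\theta q^{*2}/4}{N^{(p-2)/(2p-2)}}
\longrightarrow\E\max_{\zeta\in\R}\Big\{\frac{\theta q^*+\lambda\sigma z}2\,\zeta-\kappa\zeta^p\Big\}.
\end{equation}
\item[(ii)] If the unique maximizer is $0$ and its order is $p\ge4$, then
\[
N^{-\frac{p-3}{2p-3}}\Delta_N(1)\longrightarrow\E\sup_{\zeta\ge0}\Big\{\int_0^\zeta B_a\,\dd a-\kappa\zeta^p\Big\}\in(0,\infty).
\]
\item[(iii)] If there are several maximizers $q_1<\dots<q_n$, then $N^{-1/2}\Delta_N(\lambda)\to\E\max_jG_j>0$. Here $G$ is a centered Gaussian vector with
\[
\E G_jG_k=\Cov\big(\ell_{\lambda q_j}(y_{\lambda q_j}),\ell_{\lambda q_k}(y_{\lambda q_k})\big)-\frac\lambda2q_{j\wedge k}^2 .
\]
\item[(iv)] In all other cases, $-K\le\Delta_N(\lambda)\le K\log N$.
\end{enumerate}
\end{theorem}

Symmetric priors are allowed throughout. Parts (iii) and (iv) are softer than the first two and serve to complete the list. We do not identify the leading term in (iv), and \cite[Theorem 2]{EKJ} is sharper in the part of that case which it covers.

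\begin{proposition}\label{prop:examples}
For every even $p\ge4$, case (i) occurs with order $p$ for some prior with $p/2$ atoms. Case (ii) occurs, with $p=4$ and $\kappa=3/8$, for the centered two-point prior of unit variance with weights $\frac12\pm\frac1{\sqrt{12}}$.
\end{proposition}

The last prior is the one at which the transition of the asymmetric two-group model changes order \cite{BDM,LM}. Its correction is of order $N^{1/5}$. We do not know which orders $p\ge5$ occur in case (ii).

\paragraph{Origin of the exponents.} The following picture is not used in the proofs. The three limits are what one gets by maximizing the random potential $\frac12\sum_{i\le N}\int_0^{\lambda q}\xi^{(i)}_r\,\dd r-N\lambda q^2/4$, where the $\xi^{(i)}$ are independent copies of $\xi$. Its mean is $NF(\lambda,q)$. Near a positive maximizer its fluctuation is a random linear function with slope of order $\sqrt N$. Near zero, $\xi_r\approx2x^*B_r$, and the fluctuation is $\sqrt N$ times an integrated Brownian motion.

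\subsection{Fluctuations at the reconstruction threshold}

\begin{theorem}\label{thm:law}
In case (ii), let $\theta\in\R$, $\lambda_N=1+\theta N^{-\frac{p-2}{2p-3}}$ and $\bm Y\sim\P_{\lambda_N}$. Then
\[
N^{-\frac{p-3}{2p-3}}\log L(\bm Y;\lambda_N)\longrightarrow
\Xi_\theta:=\sup_{\zeta\ge0}\Big\{\int_0^\zeta B_a\,\dd a+\frac{\theta\zeta^2}4-\kappa\zeta^p\Big\}
\]
in distribution, and the expectations converge.
\end{theorem}

Since $\int_0^\zeta B$ scales as $\zeta^{3/2}$, the variable $\Xi_\theta$ is integrable, and it is almost surely positive by Blumenthal's zero-one law. Theorem~\ref{thm:main}(ii) is the case $\theta=0$.

\section{Overlap convergence: critical rates}

We give the observer the matrix $\bm Y$ at signal-to-noise ratio $t$, together with side information $\bm y_u=u\x^*+\bm B_u$, where $\bm B$ is a Brownian motion in $\R^N$. Let
\[
H_t(\x)=\sum_{i<j}\Big(\sqrt{\tfrac tN}Y_{ij}x_ix_j-\tfrac t{2N}x_i^2x_j^2\Big),\qquad S_u(\x)=\bm y_u\cdot\x-\tfrac u2|\x|^2,
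\]
\[
Z(t,u)=\int e^{H_t+S_u}\,\dd P^{\otimes N},\qquad D(t,u)=\E\log Z(t,u).
\]
Thus $Z(t,0)=L(\bm Y;t)$ and $D(0,u)=N\psi(u)$. The parameters $t,u$ always stay bounded. We write $\la\cdot\ra$ for the average over independent posterior samples $\x^1,\x^2,\dots$ (replicas), and put $\nu=\E\la\cdot\ra$ and $R_{l,l'}=\x^l\cdot\x^{l'}/N$, where an index may be $*$.

\paragraph{The Nishimori property.} Given the observations, $\x^*$ is distributed as one more replica. We sometimes use several levels $u_1\le\dots\le u_n$ with the same $\bm Y$ and $\bm B$. The overlap of two replicas of levels $j\le k$ then has the law of $R_{1,*}$ at level $j$.

\medskip
The two theorems below are proved in Section~\ref{sec:cavity}.

\begin{theorem}\label{thm:interior}
Suppose that the maximizer $q^*$ is unique, positive and of order $p\ge2$. Let
\[
t=\lambda-s,\qquad u=sq^*+\beta/\sqrt N,\qquad T=R_{1,2}-q^*,\qquad\delta=N^{-1/(2p-2)} .
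\]
Fix $A>0$ and put $s_0=(A+2)/(q^*\sqrt N)$.
\begin{enumerate}
\item[(a)] For $s_0\le s\le\lambda$ we have $\int_{-A}^A\nu(T^2)\,\dd\beta\le K\min\{\delta^2,1/(Ns^2)\}$. For $|s|\le s_0$ and a suitable constant $K_0$, the same integral restricted to $\{u\ge K_0\log N/N\}$ is at most $KN^{-1/p}$.
\item[(b)] Let $p\ge4$ and $s=\tau\delta^{p-2}$, with $\tau>0$ fixed. For each $\beta$, the law of $T/\delta$ under $\nu$ converges to the law of the real root $X_{\tau,\beta}$ of
\[
\tau X+2p\kappa X^{p-1}=\beta+\lambda\sigma z .
\]
Moreover $\delta^{-2}\int_I\nu(T^2)\,\dd\beta\to\int_I\E X_{\tau,\beta}^2\,\dd\beta$ for every bounded interval $I$.
\end{enumerate}
\end{theorem}

Now consider case (ii). Fix $\epsilon\in(0,1]$ and $A>0$. For a small scale $h$, let
\begin{equation}\label{eq:scale}
t=1-\epsilon h,\qquad u=\epsilon h^2\zeta,\qquad 0\le\zeta\le A .
\end{equation}
Here $g(r)=r-2p\kappa r^{p-1}+O(r^p)$, and $g'\le1$ near zero. So $r-tg(r)=u$ has a unique root $r\in[0,h\zeta]$, which increases with $\zeta$. The number $q=g(r)$ satisfies $r=u+tq$ and $\epsilon h(q-h\zeta)=g(r)-r$. Hence
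\begin{equation}\label{eq:q}
q=h\zeta-\frac{2p\kappa}\epsilon h^{p-2}\zeta^{p-1}+O(h^{p-1}),\qquad \epsilon h\le1-tg'(r)\le\epsilon h+Kh^2 .
\end{equation}
Define
\[
\rho=2\la R_{1,*}\ra-\la R_{1,2}\ra,\qquad X_N(\zeta)=\tfrac12\epsilon\sqrt{Nh}\,(\rho-q).
\]

\begin{theorem}\label{thm:boundary}
In case (ii), with the parameters \eqref{eq:scale}, the following hold.
\begin{enumerate}
\item[(a)] For each $n$ there are $h_0,K$ such that $\nu((R_{1,2}-q)^{2n})\le K(Nh)^{-n}$ whenever $N^{-2/9}\le h\le h_0$.
\item[(b)] If $h\to0$ and $h\ge N^{-2/9}$, all joint moments of the process $X_N$ converge to those of standard Brownian motion.
\end{enumerate}
\end{theorem}

\section{The interpolation method}

\subsection{The Guerra interpolation}

Given $\x^*$, our Gibbs weights have the form $\exp(G(\x)+\mathcal C(\x,\x^*)-\mathcal C(\x,\x)/2)$, where $G$ is a centered Gaussian field with covariance $\mathcal C$. Consider several such measures on one probability space, and suppose that all covariances, including those between different fields, are affine in a parameter $\tau$. Let $k_{l,l'}$ be the $\tau$-derivative of the covariance attached to the replicas $l,l'$. Gaussian integration by parts gives an It\^o-type rule,
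\begin{equation}\label{eq:ito}
\frac{\dd}{\dd\tau}\E\Psi(A_1,\dots,A_n)=\E\Big[\sum_i\partial_i\Psi\;\dr A_i+\frac12\sum_{i,j}\partial_{ij}\Psi\;[A_i,A_j]\Big].
\end{equation}
When the $A_i$ are log-partition functions, respectively Gibbs averages, the coefficients are
\begin{align*}
\dr\log Z&=\la k_{1,*}\ra-\tfrac12\la k_{1,2}\ra,& [\log Z,\log Z']&=\la k_{1,1'}\ra,\\
\dr\la f\ra&=\la\bar f(\x^1)(k_{1,*}-k_{1,2})\ra,& [\la f\ra,\la f'\ra']&=\la\bar f(\x^1)\bar f'(\x^{1'})k_{1,1'}\ra .
\end{align*}
Here $\bar f=f-\la f\ra$, and primes refer to a second measure, possibly equal to the first.

In particular $\partial_tD=\frac N4\nu(R_{1,2}^2)+O(1)$ and $\partial_uD=\frac N2\nu(R_{1,2})$. Both derivatives are positive multiples of sums of expected squared posterior means, so they are nondecreasing in $t$ and $u$. For $q\ge0$ we obtain the sum rule \cite{Guerra,KXZ,EKJ}
\begin{equation}\label{eq:sum}
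D(t,u)=D(0,u+tq)-\frac{Ntq^2}4+\frac N4\int_0^t\nu\big((R_{1,2}-q)^2\big)\,\dd t'+O(1),
\end{equation}
where $\nu$ is taken at $(t',u+(t-t')q)$. It holds uniformly over all priors on $[-b,b]^N$, product or not. It gives the lower bound in Theorem~\ref{thm:main}(iv).

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), and of (iv) when $q^*>0$]
Let $\mathcal D_N(\theta)$ be the numerator in \eqref{eq:window}, a convex function of $\theta$. Apply \eqref{eq:sum} at $(\lambda+\theta/\sqrt N,0)$ with $q=q^*$. In the notation of Theorem~\ref{thm:interior}, with $\beta=\theta q^*$,
\[
\mathcal D_N(\theta)=\frac N4\int_{-\theta/\sqrt N}^\lambda\nu(T^2)\,\dd s+O(1).
\]
Integrate over $\theta$ in a bounded interval $I$. By part (a) of that theorem, the range $s\le s_0$ contributes $O(N^{1/2-1/p}+\log N)$. If $p=2$, the remaining range contributes $O(1)$, and convexity gives $\Delta_N(\lambda)\le\frac12\int_{-1}^1\mathcal D_N\le K\log N$.

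If $p\ge4$, then $N^{1/2-1/p}+\log N=o(N\delta^p)$, where $N\delta^p=N^{(p-2)/(2p-2)}$. Substitute $s=\tau\delta^{p-2}$. Part (a) supplies the dominating function $K\min(1,\tau^{-2})$, so part (b) yields
\[
\frac1{N\delta^p}\int_I\mathcal D_N(\theta)\,\dd\theta\longrightarrow\int_I\E\int_0^\infty\frac{X_{\tau,\theta q^*}^2}4\,\dd\tau\,\dd\theta .
\]
The function $\tau\mapsto\max_\zeta\{(\beta+\lambda\sigma z)\zeta/2-\tau\zeta^2/4-\kappa\zeta^p\}$ has derivative $-X_{\tau,\beta}^2/4$ and vanishes at infinity. So the integral over $\tau$ equals the maximum in \eqref{eq:window}. For convex functions, convergence of the integrals over all intervals implies pointwise convergence. This proves \eqref{eq:window}, and the first formula is its value at $\theta=0$.
\end{proof}

\subsection{The main estimates: exchanging the matrix for side information}

Following \cite{FP95,EKJ,EK}, we split the partition function according to the overlap with the spike. For $m\in N^{-1}\mathbb Z$, the \emph{cell} $m$ is the set $\{\x:\ m\le\x\cdot\x^*/N<m+1/N\}$, and $Z_m(t,u)$ is its contribution to $Z(t,u)$. Only the $O(N)$ cells with $-b^2-1\le m\le b^2$ are considered.

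\begin{lemma}\label{lem:positive}
$\E\big[1/\la\ind\{R_{1,*}\ge0\}\ra\big]\le N+1$.
\end{lemma}

\begin{proof}
We use the Caro--Wei counting argument. In the sequence $\x^1,\x^2,\dots$, select the replicas that have a negative inner product with each of their predecessors. These vectors of $\R^N$ are pairwise obtuse, so there are at most $N+1$ of them. By the Nishimori property, their expected number is $\sum_{l\ge1}\E(1-\la\ind\{R_{1,*}\ge0\}\ra)^{l-1}$.
\end{proof}

By Jensen's inequality, discarding the negative cells therefore changes $\log Z$ by $O(\log N)$ in $L^1$. The same is true for the maximum of $O(N)$ log-partition functions.

We use Kahane's inequality \cite{Kahane} in the following form. Let $G,G'$ be centered Gaussian fields with bounded covariances, such that $\Cov G\ge\Cov G'$ pointwise. Let $\pi$ be a finite measure, and let $\varphi(y)=\log(e^a+y)$ with $a\in[-\infty,\infty)$, or $\varphi(y)=y^\alpha$ with $0\le\alpha\le1$. Then
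\begin{equation}\label{eq:kahane}
\E\varphi\Big(\int e^{G-\E G^2/2}\dd\pi\Big)\le\E\varphi\Big(\int e^{G'-\E G'^2/2}\dd\pi\Big).
\end{equation}
Below, $H'$ and $S'$ denote copies of $H$ and $S$ with the same spike and fresh noise. Note that $H_{t+s}$ can be realized as $H_t+H'_s$.

\begin{proposition}\label{prop:upper}
Let $\pi$ be a finite measure on $[-b,b]^N$ that is independent of the fresh noise but may depend on $\x^*$. Let $\mathcal M$ be a set of nonnegative cells with union $\Omega$, and let $a\in[-\infty,\infty)$. Then
\[
\E\log\Big(e^a+\int_\Omega e^{H'_s}\dd\pi\Big)\le\E\max\Big\{a,\ \max_{m\in\mathcal M}\Big(\log\int e^{S'_{sm}}\dd\pi-\frac{Nsm^2}4\Big)\Big\}+K\log N .
\]
\end{proposition}

\begin{proof}
Condition on $\x^*$ and $\pi$, and let $m(\x)$ be the cell of $\x$. Let $G_0$ be the centered Gaussian part of $H'_s$. At two points with overlap $R$, its covariance is at least $NsR^2/2-sb^4/2$. With an independent scalar Brownian motion $\tilde B$, put
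\[
G(\x)=G_0(\x)+\tilde B_{Nsm(\x)^2/2+sb^4/2},\qquad G'(\x)=\bm B'_{sm(\x)}\cdot\x .
\]
For points in the cells $m,m'$ we have
\[
\Cov G\ge\tfrac12Ns\big(R^2+(m\wedge m')^2\big)\ge Ns(m\wedge m')R=\Cov G' .
\]
Apply \eqref{eq:kahane} to the measure $\ind_\Omega e^{3Nsm(\x)^2/4}\dd\pi$. On the left, remove $\tilde B$ by Jensen's inequality. The exponent that remains is $G_0-\E G_0^2/2+Nsm^2/2-O(1)$, which is at least $H'_s-K$. On the right, $\x\cdot\x^*\ge Nm$ shows that the exponent is at most $S'_{sm}-Nsm^2/4$. Finally, bound the sum over cells by $O(N)$ times its largest term.
\end{proof}

For given $t$ and $s$, write
\begin{equation}\label{eq:V}
V(m)=\log Z(t,sm)-\frac{Nsm^2}4 .
\end{equation}
The choice $\dd\pi=e^{H_t}\dd P^{\otimes N}$ bounds $\log Z(t+s,0)$ from above in terms of $\max_mV(m)$. This is a random version of the Hopf--Lax formula that underlies Mourrat's approach \cite{Mourrat}. We need a converse.

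\begin{proposition}\label{prop:lower}
For bounded $m_1,\dots,m_n\ge0$ and $a\in[-\infty,\infty)$,
\[
\E\max\{a,\log Z(t+s,0)\}\ge\E\max\{a,\max_jV(m_j)\}-\sum_j\sqrt{Nsm_j\,\nu(R_{1,2})}-\log(n+1)-K,
\]
where $\nu$ in the $j$th term is taken at $(t,sm_j)$.
\end{proposition}

\begin{proof}
Let $\bm Y$ be the observation at ratio $t$. Put $\bar V_0=a$ and $\bar V_j=\E[V(m_j)\mid\x^*,\bm Y]$. The Gaussian Poincar\'e inequality gives $\E(V(m_j)-\bar V_j)^2\le Nsm_j\nu(R_{1,2})$. Let $J=J(\x^*,\bm Y)$ be the first index maximizing $\bar V_j$. Let $\pi$ be the posterior given $\bm Y$, and let $\pi_j$ be $\pi$ conditioned on $J(\cdot,\bm Y)=j$. On $\{J=j\}$, $j\ge1$,
\[
\log Z(t+s,0)\ge\log Z(t,0)+\log\pi(J=j)+\log\int e^{H'_s}\dd\pi_j .
\]
Given $\bm Y$ and $J=j$, the spike has law $\pi_j$. By \eqref{eq:sum} for this prior, the conditional mean of the last term is at least that of $\log\int e^{S_{sm_j}}\dd\pi_j-Nsm_j^2/4-K$. Replacing $\pi_j$ by $\pi$ in this integral lowers the conditional mean by a Kullback--Leibler divergence. It remains to sum over $j$, using that the conditional entropy of $J$ is at most $\log(n+1)$.
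\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix $s\in(0,\lambda)$ and let $t=\lambda-s$. Split $[0,b^2]$ into intervals, the closure of the $j$th containing $q_j$ and no other maximizer. Let $\mathcal M_j$ consist of $q_j$ and the multiples of $1/N$ in the $j$th interval.

Apply Lemma~\ref{lem:positive} and Proposition~\ref{prop:upper} at ratio $t$, with $\dd\pi=\sum_{m\in\mathcal M_j}e^{S_{sm}-Nsm^2/4}\dd P^{\otimes N}$. Up to $K\log N$, this bounds $\E\max_{\mathcal M_j}V$ by
\[
\E\max_{m\in\mathcal M_j,\ 0\le m'\le b^2}\Big\{\sum_{i=1}^N\ell_{sm+tm'}(y_{sm,i}+y'_{tm',i})-\frac N4(sm^2+tm'^2)\Big\}.
\]
The expression in braces has mean $N\big[F(\lambda,\frac{sm+tm'}\lambda)-\frac{st}{4\lambda}(m-m')^2\big]$, which is maximal only at $m=m'=q_j$. After centering and division by $\sqrt N$, it is $\frac12$-H\"older in every $L^k$, uniformly in $N$. By Kolmogorov's criterion its expected modulus of continuity tends to zero uniformly in $N$. So the bound is $N\RS+o(\sqrt N)$. On the other hand $\E V(q_j)\ge N\RS-K$ by \eqref{eq:sum}. It follows that
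\begin{equation}\label{eq:coex}
\E\Big|\max_{\mathcal M_j}V-V(q_j)\Big|=o(\sqrt N),\qquad N\int_0^t\nu\big((R_{1,2}-q_j)^2\big)\dd t'=o(\sqrt N),
\end{equation}
where $\nu$ is taken at $(t',(\lambda-t')q_j)$.

Let $\varphi(t')$ be the characteristic function, at a point $\alpha\in\R^n$, of the vector
\[
N^{-1/2}\Big(\log Z(t',(\lambda-t')q_j)-\tfrac14N(\lambda-t')q_j^2-N\RS\Big)_{j\le n}.
\]
Between levels $j$ and $k$, the kernel in \eqref{eq:ito} is $\frac N2[(R-q_{j\wedge k})^2-q_{j\wedge k}^2]+O(1)$. By \eqref{eq:coex} and the Nishimori property, $\varphi'=\frac14\sum_{j,k}\alpha_j\alpha_kq_{j\wedge k}^2\,\varphi$ up to an error that tends to zero in $L^1[0,t]$. At $t'=0$ the classical central limit theorem applies. Hence $(V(q_j)-N\RS)_j/\sqrt N$ converges to a centered Gaussian vector with covariance $\E G_jG_k+sq_{j\wedge k}^2/2$. Its second moments stay bounded, by the Efron--Stein and Poincar\'e inequalities. Lemma~\ref{lem:positive}, Propositions~\ref{prop:upper} and~\ref{prop:lower}, and \eqref{eq:coex} give
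\[
\big|D_N(\lambda)-\E\max_jV(q_j)\big|\le nb^2\sqrt{sN}+o(\sqrt N).
\]
Let $N\to\infty$ and then $s\to0$.

For positivity, write $\ell_r(y_r)=\int_0^rm_a\dd B_a+\frac12\int_0^r\xi_a\dd a$. The two processes on the right are uncorrelated, by Gaussian integration by parts and the identity $\E[m_av_r(x^*-m_r)]=0$ for $a\le r$. The increment of the first between $\lambda q_1$ and $\lambda q_2$ has variance $2\psi(\lambda q_2)-2\psi(\lambda q_1)=\lambda(q_2^2-q_1^2)/2$. Therefore $\Var(G_2-G_1)=\frac14\Var\int_{\lambda q_1}^{\lambda q_2}\xi_a\dd a$. This is positive, since given $x^*$ the integral is a continuous nonconstant functional of $B$.
\end{proof}

\subsection{Energy gap at suboptimal overlap}

For $|\bar r|\le r$ let $\Lambda_\alpha(r,\bar r)=\log\E\exp(\alpha\ell_r(\bar rx^*+B_r))$. For $q\ge0$ define
\[
\gap(m)=\psi(u+tq)-\frac{tq^2}4-\psi\Big(\frac{(u+tm)^2}{u+t|m|}\Big)+\frac{tm^2}4,
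\]
with $0/0=0$. Let $\varrho=1$. If $P$ is centered, we may instead take $\varrho=u+|m|+q$.

\begin{lemma}\label{lem:gap}
For $0<\alpha\le1$,
\begin{equation}\label{eq:frac}
\E Z_m(t,u)^\alpha\le K\exp\Big(N\Big[\Lambda_\alpha(u+t|m|,u+tm)-\alpha(1+\alpha)\frac{tm^2}4\Big]\Big).
\end{equation}
If $\gap(m)>0$, then $\nu(m\le R_{1,*}<m+1/N)\le K\exp(-cN\gap(m)^2/\varrho^2)$.
\end{lemma}

\begin{proof}
Condition on $\x^*$ and $\bm y_u$, and use \eqref{eq:kahane} with the fields of Proposition~\ref{prop:upper}, at ratio $t$ and with the constant $|m|$ in place of $m(\x)$. The variable $\tilde B$ factors out, at the cost of a factor $K\exp(\alpha(1-\alpha)Ntm^2/4)$. On the cell, the term $\mathcal C(\x,\x^*)$ of $H_t$ is at most $tm\,\x\cdot\x^*-Ntm^2/2+K$. Dropping the restriction to the cell gives \eqref{eq:frac}. Next, $\E Z^{-\alpha}$ is the expectation of $Z^{1-\alpha}$ under pure noise. The same comparison, with $q$ in place of $|m|$, gives
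\[
\E Z^{-\alpha}\le K\exp\big(N[\Lambda_{-\alpha}(u+tq,u+tq)+\alpha tq^2/4]\big).
\]

Since $\E e^{\ell_r(B_r)}=1$, the mean of $\ell_r(\bar rx^*+B_r)$ is at most the divergence between the laws of $\bar rx^*+B_r$ and $B_r$, which is $\psi(\bar r^2/r)$. Also $|\ell_r(y)|\le K(r+|y|)$, and $|\ell_r(y)|\le K(r+y^2)$ if $P$ is centered. Taylor's formula in $\alpha$ gives, for the arguments above,
\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(r,\bar r)\le\alpha\psi(\bar r^2/r)+K\alpha^2\varrho^2,\qquad\Lambda_{-\alpha}(r,r)\le-\alpha\psi(r)+K\alpha^2\varrho^2 .
\end{equation}
By Cauchy--Schwarz,
\[
\E[Z_m/Z]\le\E(Z_m/Z)^{\alpha/2}\le K\exp\big(-N\alpha\,\gap(m)/2+KN\alpha^2\varrho^2\big).
\]
As $\gap(m)\le K\varrho^2$, we may take $\alpha$ to be a small multiple of $\gap(m)/\varrho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv) when $q^*=0$]
Here $p\le3$, so $F(\lambda,m)\le-cm^3$ on $[0,b^2]$. It\^o's formula and the bound $|m_r|\le K(r+|y_r|)$ give
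\[
\frac{\dd}{\dd r}\Lambda_\alpha(r,r)=\frac{\alpha(1+\alpha)}2\,\frac{\E[m_r^2e^{\alpha\ell_r(y_r)}]}{\E e^{\alpha\ell_r(y_r)}}=\alpha(1+\alpha)\psi'(r)+O(\alpha^2r^2).
\]
At $(t,u)=(\lambda,0)$ and $m\ge0$, the bracket in \eqref{eq:frac} is thus at most $\alpha(1+\alpha)F(\lambda,m)+K\alpha^2m^3$. This is nonpositive for a small fixed $\alpha$. By Lemma~\ref{lem:positive},
\[
D_N(\lambda)\le\log(N+1)+\alpha^{-1}\log\sum_{m\ge0}\E Z_m^\alpha\le K\log N.\qedhere
\]
\end{proof}

The next lemma shows that side information of strength $\log N/N$ suffices to fix the sign of the overlap. This is what allows symmetric priors.

\begin{lemma}\label{lem:local}
Suppose that the maximizer $q^*$ is unique and positive. There is $K_0$ such that, for all $A,\eta>0$ and all large $N$, we have $\nu(|R_{1,2}-q^*|>\eta)\le N^{-3}$ whenever $|u-(\lambda-t)q^*|\le A/\sqrt N$ and $u\ge K_0\log N/N$.
\end{lemma}

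\begin{proof}
By compactness we may assume that $(t,u)\to(\bar t,\bar u)$, where $\bar u=(\lambda-\bar t)q^*$.

If $\bar t=0$, the usual bound on the operator norm of $\bm W$ gives $\sup|H_t|\le K\sqrt tN=o(N)$ outside an event of probability $e^{-cN}$. The claim then follows from Hoeffding's inequality in the product model $t=0$, where $R_{1,*}$ has mean $g(u)\to q^*$.

Let $\bar t>0$ and take $q=q^*$. By convexity of $\psi$, at $(\bar t,\bar u)$ we have
\[
\gap(m)\ge\frac{\bar t}\lambda\big(\RS(\lambda)-F(\lambda,|m|)\big)+\psi(\bar u+\bar t|m|)-\psi\Big(\frac{(\bar u+\bar tm)^2}{\bar u+\bar t|m|}\Big).
\]
This is positive for $|m|\ne q^*$, and also for $m=-q^*$ if $\bar u>0$. So Lemma~\ref{lem:gap} settles the case $\bar u>0$. If $\bar u=0$, it shows that $|R_{1,2}|$ is within any fixed distance of $q^*$ with probability $1-Ke^{-cN}$, both at $(t,u)$ and at $(t,0)$.

It remains to bound $\nu(R_{1,*}\le0)$ in this last case. Fix $\eta_1$ small and $k$ large, so that $b(2b^2/k+4\eta_1)^{1/2}<q^*-\eta_1$. Draw replicas $\x^1,\dots,\x^k$ at $(t,u)$. Draw $k$ further replicas at $(t,0)$, and multiply each by the sign of its inner product with $\bm y_u$, obtaining $\bm w^1,\dots,\bm w^k$. Before this multiplication they are independent of $\bm B$. A Gaussian tail bound therefore gives $\bm w^l\cdot\x^*\ge N(q^*-\eta_1)$ with probability $1-Ke^{-cNu}$. By the Nishimori property the same holds for $\bm w^l\cdot\x^j$. With the same probability, overlaps between distinct members of either family are at most $q^*+\eta_1$. On these events $\bm a=k^{-1}\sum_l(\bm w^l-\x^l)$ satisfies $|\bm a|^2/N\le2b^2/k+4\eta_1$, so $\bm a\cdot\x^*<N(q^*-\eta_1)$. This forces $R_{l,*}>0$ for some $l$. Hence
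\[
\nu(R_{1,*}\le0)^k\le\E\la\ind\{R_{1,*}\le0\}\ra^k\le Ke^{-cNu},
\]
with $c$ independent of $\eta$ and $A$. Choose $K_0$ large.
\end{proof}

\section{The cavity method}\label{sec:cavity}

We use Talagrand's cavity interpolation \cite[Chapter 1]{Tal}, in the planted form of \cite[Section 5]{EKJ}. At a positive maximizer we expand around the \emph{random} mean overlap of the other $N-1$ variables, and we read the singular cavity equation as a differential equation for the law of the overlap. At the origin we use the fact that $\rho$ is an eigendirection of the cavity equations.

\subsection{Preliminary bounds and the cavity matrix}

Let $q\ge0$ be a bounded function of the observations that do not involve site $N$, and let $r=u+tq$. For $\tau\in[0,1]$, observe the last row of $\bm Y$ at ratio $\tau t$ and the side information on $x_N^*$ at strength $u+(1-\tau)tq$. Call the resulting average $\nu_\tau$. Then $\nu_1=\nu$. Under $\nu_0$ the last site is a scalar channel of strength $r$, independent of the other sites given $q$. Put
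\[
R^-_{l,l'}=R_{l,l'}-x_N^lx_N^{l'}/N,\qquad\bar R_{l,l'}=R^-_{l,l'}-q .
\]
The kernel in \eqref{eq:ito} is $k_{l,l'}=t\,x_N^lx_N^{l'}\bar R_{l,l'}$. If $f$ depends on $n$ replicas and on $q$, the first-order terms average to zero by the Nishimori property, and
\begin{equation}\label{eq:deriv}
\nu_\tau'(f)=\nu_\tau\Big(f\Big[\sum_{l<l'\le n}k_{l,l'}-(n-1)\sum_{l\le n}k_{l,n+1}+\binom n2k_{n+1,n+2}\Big]\Big).
\end{equation}
If $f$ also involves $\x^*$, or replicas of several levels, the bracket is another fixed linear combination of kernels. In all cases Gr\"onwall's lemma gives $K^{-1}\nu(f)\le\nu_\tau(f)\le K\nu(f)$ for $f\ge0$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\nu(f)-\nu_0(f)|\le K\max_{l\ne l'}\nu(|f\bar R_{l,l'}|),\qquad
|\nu(f)-\nu_0(f)-\nu_0'(f)|\le K\max_{l\ne l'}\nu(|f|\bar R_{l,l'}^2).
\end{equation}

For $i=0,1,2$ let $a_i=\E[(v_r+m_r^2)^{2-i}m_r^{2i}]-g(r)^2$. The cavity matrix of \cite{EKJ} is, up to a factor,
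\[
M(r)=\begin{pmatrix}a_0&-2a_1&a_2\\a_1&a_0-a_1-2a_2&-2a_1+3a_2\\a_2&4a_1-6a_2&a_0-6a_1+6a_2\end{pmatrix}.
\]
We have $g'(r)=a_0-2a_1+a_2$ and $\sigma_r^2=4a_1-3a_2$. With $\gamma_r=a_1-a_2=\E[m_r^2v_r]$, multiplication gives
\begin{equation}\label{eq:eigen}
\begin{gathered}
(1,-2,1)M=g'\,(1,-2,1),\qquad(1,-3,2)M=(g'-\gamma_r)(1,-3,2),\\
(1,0,0)M=g'\,(1,0,0)+\sigma_r^2(1,-2,1)-2\gamma_r(1,-3,2).
\end{gathered}
\end{equation}
Let $\bm R=(R_{1,2},R_{1,3},R_{3,4})^\top$, and define $\bar{\bm R}$ likewise. For a function $f$ of one variable,
\begin{multline}\label{eq:cavity}
\nu\big(f(R_{1,2})(\bm R-g(r)\bm 1)\big)=t\,\nu_0\big(f(R^-_{1,2})M(r)\bar{\bm R}\big)\\
+O\Big(\nu|f(R_{1,2})-f(R_{1,2}^-)|+\max_{l\ne l'}\nu\big(|f(R^-_{1,2})|\bar R_{l,l'}^2\big)\Big).
\end{multline}
To see this, replace $R_{l,l'}$ by $x_N^lx_N^{l'}$ using the symmetry between sites. Then apply \eqref{eq:taylor} to $f(R^-_{1,2})(x_N^lx_N^{l'}-g(r))$, whose $\nu_0$-mean is zero. In \eqref{eq:deriv}, a pair that shares $2$, $1$ or $0$ indices with $\{l,l'\}$ produces the factor $a_0$, $a_1$ or $a_2$. The cases $n=2,3,4$ give the three rows of $M$.

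We abbreviate
\[
\mathsf U=\nu\big(f(R_{1,2})(R_{1,2}-2R_{1,3}+R_{3,4})\big),\qquad\mathsf V=\nu\big(f(R_{1,2})(R_{1,2}-3R_{1,3}+2R_{3,4})\big).
\]
Formula \eqref{eq:deriv} with the kernel $NR_{l,l'}$ gives the exact identity
\begin{equation}\label{eq:du}
\partial_u\nu(f(R_{1,2}))=N\mathsf U .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:interior}}

We work in the range of Lemma~\ref{lem:local}. Take $q=\la R^-_{1,2}\ra_0$, the Gibbs average at $\tau=0$, and let $\Theta=\nu_0(\bar R_{1,2}^2)$. Extend $g$ smoothly to $\R$ and put $\cF(y)=y-g(u+ty)$. Fix a small $\eta>0$. For a Lipschitz function $f$ let
\[
\err=(\|f\|_\infty+\eta\|f'\|_\infty)\Theta+(\|f\|_\infty+\|f'\|_\infty)/N .
\]
The estimates below hold for $N\ge N_0(\eta)$, with constants that do not depend on $\eta$.

\paragraph{The key identity.} Since $\la\bar R_{l,l'}\ra_0=0$, we may subtract $f(q)$ from $f(R^-_{1,2})$ and obtain
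\begin{equation}\label{eq:centre}
|\la f(R^-_{1,2})\bar R_{l,l'}\ra_0|\le\|f'\|_\infty\la\bar R_{1,2}^2\ra_0 .
\end{equation}
Lemma~\ref{lem:local}, the bound $\nu_0\le K\nu$ and Markov's inequality show that $|q-q^*|\le\eta$ outside an event of probability $N^{-2}$. So in \eqref{eq:cavity} we may replace $M(r)$ by $M(\lambda q^*)$ at a cost $O(\err)$. By \eqref{eq:taylor} we may then return from $\nu_0$ to $\nu$ at the same cost. With $\bm\mu=\nu(f(R_{1,2})(\bm R-q\bm1))$, this gives
\[
\bm\mu+\nu\big(f(R_{1,2})\cF(q)\big)\bm 1=tM(\lambda q^*)\bm\mu+O(\err).
\]
Evaluate $g'$, $\gamma$ and $\sigma$ at $\lambda q^*$. Maximality gives $\lambda g'\le1$, and $\gamma>0$. Hence $1-t(g'-\gamma)\ge c$, and multiplication by $(1,-3,2)$ yields $\mathsf V=O(\err)$. The first row then reads
\[
\nu\big(f(R_{1,2})[\cF(q)+(1-tg')(R_{1,2}-q)]\big)=t\sigma^2\mathsf U+O(\err).
\]
By \eqref{eq:taylor} and \eqref{eq:centre} again, we may replace $1-tg'$ by $\cF'(q)$. Taylor's formula for $\cF$ now gives
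\begin{equation}\label{eq:key}
\nu\big(f(R_{1,2})\cF(R_{1,2})\big)=t\sigma^2\mathsf U+O(\err).
\end{equation}
We also record that, by the definition of $F$,
\begin{equation}\label{eq:cF}
\lambda\cF(R_{1,2})=sT-\frac\beta{\sqrt N}-2\,\partial_qF\Big(\lambda,\,q^*+\frac{tT+\beta/\sqrt N}\lambda\Big).
\end{equation}

\paragraph{Proof of (a).} Let $e(\beta)=\nu(T)$, a bounded nondecreasing function. Let $f(R_{1,2})$ be $T$ truncated to $[-\eta,\eta]$. By \eqref{eq:du} and Lemma~\ref{lem:local}, $\mathsf U=e'/\sqrt N+O(N^{-3})$. Moreover
\[
\Theta=\tfrac12\nu_0\big((R^-_{1,2}-R^-_{3,4})^2\big)\le K\nu\big(T(R_{1,2}-R_{3,4})\big)+KN^{-2}= K(3\mathsf U-2\mathsf V)+O(N^{-2}).
\]
Since $\mathsf V=O(\eta\Theta+1/N)$, a small enough fixed $\eta$ gives
\begin{equation}\label{eq:Theta}
\Theta\le K\big(e'/\sqrt N+1/N\big).
\end{equation}
By \eqref{eq:cF}, for $|T|\le\eta$ we have $T\cF(R_{1,2})\ge c(s_+T^2+T^p)-K|T|/\sqrt N$. (When $t\le\lambda/2$, the term $sT^2$ dominates $T^p$.) Writing $y=\nu(T^2)^{1/2}$, we deduce from \eqref{eq:key} that
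\begin{equation}\label{eq:apriori}
s_+y^2+\nu(T^p)\le KN^{-1/2}\big(y+e'+N^{-1/2}\big).
\end{equation}
Integration in $\beta$ gives $\int\nu(T^p)\,\dd\beta\le KN^{-1/2}$. H\"older's inequality then proves the claim for $|s|\le s_0$.

If $s\ge s_0$, then \eqref{eq:apriori} holds for all $|\beta|\le A+1$. Let $\omega=\min\{\delta,1/(s\sqrt N)\}$, and note that $\omega\ge cN^{-1/2}$. When $y\ge\omega$, the left side of \eqref{eq:apriori} is at least $y^2/(\omega\sqrt N)$. So in every case
\[
e^2\le y^2\le K(\omega^2+\omega e').
\]
This is a Riccati inequality for $e/\omega$. If $|e|/\omega$ exceeded a large constant at some point of $[-A,A]$, it would blow up within distance one, to the right if $e>0$ and to the left if $e<0$. Hence $|e|\le K\omega$ on $[-A,A]$. Integrating the last display, \eqref{eq:Theta} and \eqref{eq:apriori}, we find
\begin{equation}\label{eq:integrated}
\int_{-A}^A\nu(T^2)\,\dd\beta\le K\omega^2,\qquad\int_{-A}^A\big(\Theta+\nu(T^p)\big)\dd\beta\le\frac{K\omega}{\sqrt N}\le K\delta^p .
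\end{equation}

\paragraph{Proof of (b).} Put $X=T/\delta$, $\Pi(X)=\tau X+2p\kappa X^{p-1}$ and $\Sigma=\lambda\sigma$, where $\tau$ is now the parameter in the statement. Since $\delta^{p-1}=N^{-1/2}$, formula \eqref{eq:cF} gives $\lambda\sqrt N\cF(R_{1,2})=\Pi(X)-\beta+o(1)$, uniformly for bounded $X$ and $\beta$. For $\varphi\in C^1_c(\R)$ consider
\[
f_\beta(R_{1,2})=\varphi(X)\exp\big((\Pi(X)-\beta)^2/2\Sigma^2\big).
\]
Then $\|f_\beta\|_\infty\le K$ and $\|f_\beta'\|_\infty\le K/\delta$. By \eqref{eq:du} and \eqref{eq:key},
\[
\frac{\dd}{\dd\beta}\nu(f_\beta)=\sqrt N\,\mathsf U-\Sigma^{-2}\nu\big(f_\beta\,(\Pi(X)-\beta)\big)=O(\sqrt N\err)+o(1).
\]
By \eqref{eq:integrated}, $\sqrt N\int_{-A}^A\err\,\dd\beta\le K(\delta+\eta+\delta^{p-2})$. As $\eta$ is arbitrary, $\nu(f_\beta)$ is asymptotically independent of $\beta$.

Take a subsequence along which the law of $X$ at $\beta=0$ converges vaguely, say to $\pi$. We have shown that for every $\beta$ the law of $X$ then converges vaguely to
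\[
\exp\big(\beta\Pi/\Sigma^2-\beta^2/2\Sigma^2\big)\,\dd\pi .
\]
By \eqref{eq:integrated} and Fatou's lemma, this measure has mass one for almost every $\beta$. This determines the Laplace transform of $\Pi$ under $\pi$: it is that of $\mathcal N(0,\Sigma^2)$. Hence $\Pi(X)$ converges in law to $\mathcal N(\beta,\Sigma^2)$ for every $\beta$, and $\Pi$ is a homeomorphism of $\R$. The integrated second moments converge because $\int\nu(X^p)\dd\beta\le K$ and $p>2$. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}}

Now $q=g(r)$ is the constant in \eqref{eq:q}. Let $T=R_{1,2}-q$ and $w=(Nh)^{-1/2}$. Then $1/N=hw^2$ and $w=o(h)$.

\paragraph{Proof of (a).} We first localize the overlap. We have $\psi(r)\le r^2/4$ for all $r$, and $\psi(r)\ge r^2/4-Kr^4$. Use Lemma~\ref{lem:gap} with $h\zeta$ in place of $q$, noting that $u+th\zeta=h\zeta$. For $m$ of either sign,
\[
\gap(m)\ge\frac{\epsilon h(h\zeta)^2}4-Kh^4-\frac{(u+tm)^2-tm^2}4=\frac{t\epsilon h}4(m-h\zeta)^2-Kh^4 .
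\]
Fix $\eta>0$. If $|m-h\zeta|\ge\eta h/2$ and $h$ is small, then $\gap(m)\ge ch(m-h\zeta)^2$ and $\varrho\le K_\eta|m-h\zeta|$. Summing over cells,
\begin{equation}\label{eq:loc0}
\nu(|T|>\eta h)\le KNe^{-c_\eta Nh^4}\le KNe^{-c_\eta N^{1/9}} .
\end{equation}

We argue by induction on $n$, the case $n=0$ being trivial. Apply \eqref{eq:cavity} to $f(R_{1,2})=T^{2n-1}$ and return to $\nu$ by \eqref{eq:taylor}. H\"older's inequality and the induction hypothesis give
\[
(I-tM(r))\,\nu\big(T^{2n-1}(\bm R-q\bm1)\big)=O\big(hw^{2n}+\nu(|T|^{2n+1})\big).
\]
In the fixed basis of \eqref{eq:eigen}, the matrix $I-tM(r)$ is triangular. Its diagonal entries are at least $\epsilon h$, and its other entries are $O(h)$. So its inverse is $O(1/h)$, and
\[
\nu(T^{2n})\le Kw^{2n}+Kh^{-1}\nu(|T|^{2n+1}).
\]
By \eqref{eq:loc0}, the last term is at most $K\eta\,\nu(T^{2n})+K_\eta w^{2n}$. Taking $\eta$ small completes the induction.

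\paragraph{The posterior covariance.} From now on $h\to0$. For $l\ne l'$ let $U_{l,l'}=(\x^l-\la\x\ra)\cdot(\x^{l'}-\la\x\ra)/N$, and let $f$ be a monomial of degree $d$ in these variables. We claim that
\begin{equation}\label{eq:replicon}
(1-tg'(r))\,\nu(fU_{1,2})=\frac{g'(r)}N\,\nu\Big(\frac{\partial f}{\partial U_{1,2}}\Big)+O(w^{d+2}).
\end{equation}
Represent each occurrence of $\la\x\ra$ by a new replica. By symmetry between sites, $\nu(fU_{1,2})=\nu(f\upsilon)$, where $\upsilon=(x_N^1-x_N^i)(x_N^2-x_N^j)$ and $i,j$ are new. Let $f^-$ be $f$ with site $N$ deleted. Then $\nu_0(f^-\upsilon)=0$. In \eqref{eq:deriv} at $\tau=0$, only the pairs in $\{1,i\}\times\{2,j\}$ survive, with factors $\pm\E v_r^2$. They sum to $tg'(r)\nu_0(f^-U^-_{1,2})$. The first-order part of $f-f^-$ is a sum over the factors of $f$. Under $\nu_0$ only the factors $U_{1,2}$ correlate with $\upsilon$, and each gives $\E v_r^2/N$. All errors are $O(w^{d+2})$ by \eqref{eq:taylor} and (a). This proves \eqref{eq:replicon}.

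By \eqref{eq:q} and \eqref{eq:replicon}, the variables $U_{l,l'}/w$, $l<l'$, converge in moments to independent $\mathcal N(0,1/\epsilon)$ variables. By \eqref{eq:taylor}, the same is true under $\nu_0$ with site $N$ deleted. Let $\bm m$ and $\bm C$ be the posterior mean and covariance of the first $N-1$ coordinates at $\tau=0$. Restrict $\x^*$ to these coordinates, and put $\bm e=\x^*-\bm m$ and $\chi=w^2/\epsilon$. Then, in $L^2$,
\begin{equation}\label{eq:cov}
\frac{\Tr\bm C^2}{N^2}=\chi+o(w^2),\quad\frac{\bm e^\top\bm C\bm e}{N^2}=\chi+o(w^2),\quad\frac{\bm e^\top\bm C\bm m}{N^2}=o(w^2),\quad\frac{|\bm C\bm e|^2}{N^3}=o(w^3).
\end{equation}
Indeed, the first two variables have mean $\nu_0(U_{1,2}^2)$, and their second moments are $\nu_0(U_{1,2}^2U_{3,4}^2)$ and $\nu_0(U_{1,3}^2U_{2,3}^2)$. Next,
\[
\E\|\bm C/N\|_{\rm op}^4\le\E\Tr(\bm C/N)^4=\nu_0(U_{1,2}U_{2,3}U_{3,4}U_{4,1})=o(w^4).
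\]
By (a), $\bm m^\top\bm C\bm m$ and $\bm e^\top\bm C\bm e$ are $O(N^2w^2)$ in every $L^k$. The last two claims now follow from
\[
\E(\bm e^\top\bm C\bm m)^2=\E\,\bm m^\top\bm C^3\bm m\le\E\big[\|\bm C\|_{\rm op}^2\,\bm m^\top\bm C\bm m\big],\qquad|\bm C\bm e|^2\le\|\bm C\|_{\rm op}\,\bm e^\top\bm C\bm e .
\]

\paragraph{Proof of (b).} Fix $\zeta_1\le\dots\le\zeta_n$, and use the subscript $j$ for quantities at level $j$. Run the cavity interpolation at all levels simultaneously, using one Brownian motion for site $N$. The kernel between levels $j$ and $k$ is $t\,x_N^lx_N^{l'}(R^-_{l,l'}-q_{j\wedge k})$. Let $\Phi$ be a monomial of degree $d$ in the variables $\bar\rho_j=\rho_j-q_j$. It is the Gibbs average of a polynomial in overlaps, so \eqref{eq:taylor} applies.

Let $m_j,v_j,\xi_j$ be the scalar-channel quantities of site $N$ at $\tau=0$, and let $\Gamma_j=\Cov(\xi_j,\xi_n)$. Since $\xi_r=2x^*B_r+O(r)$ in $L^2$, we have $\Gamma_j=4h\zeta_j+o(h)$. In $\E[\Phi\bar\rho_n]$, use the symmetry between sites on the last factor, and then delete site $N$ from $\Phi$. The deletion costs
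\[
N^{-1}\sum_j\Gamma_j\,\E\partial_j\Phi+O(w^{d+2})=o(hw^{d+1}).
\]
The remaining expression vanishes at $\tau=0$. By \eqref{eq:taylor}, up to $O(w^{d+2})$ it equals the $\tau$-derivative at zero of $\E[\Phi(\bar\rho^-)(\xi_n-q_n)]$. Here $\rho_j^-=(2\x^*\cdot\bm m_j-|\bm m_j|^2)/N$ and $\xi_n=2x_N^*m_n-m_n^2$ are functions of Gibbs means, so we may use \eqref{eq:ito}. At $\tau=0$ its coefficients are
\begin{gather*}
\dr\bm m_j=\tfrac tN\bm C_j(m_jx_N^*\x^*-m_j^2\bm m_j),\qquad[\bm m_j,\bm m_k]=\tfrac tNm_jm_k\bm C_j\bm C_k,\qquad[\bm m_j,m_n]=\tfrac tNm_jv_n\bm C_j\bm m_n,\\
\dr m_n=tv_n\big(x_N^*\la\bar R_{1,*}\ra-m_n\la\bar R_{1,2}\ra\big),\qquad[m_n,m_n]=tv_n^2\la\bar R_{1,2}\ra,
\end{gather*}
with the overlaps in the second line at level $n$. Site $N$ is independent of the others, and there are three kinds of terms.

\begin{itemize}
\item The terms that differentiate only $\xi_n$ give $t\,\E[v_n^2]\,\E[\Phi\,(2\la\bar R_{1,*}\ra-\la\bar R_{1,2}\ra)]=tg'(r_n)\E[\Phi\bar\rho_n^-]$.
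\item The mixed terms contain the factor $\E[(x_N^*-m_n)m_jv_n]$, which is zero because $j\le n$.
\item The terms that differentiate only $\Phi$ give the expectation of $t(\xi_n-q_n)$ times
\[
\sum_j\frac{\partial_j\Phi}{N^2}\Big(2m_jx_N^*\,\bm e_j^\top\bm C_j\x^*-2m_j^2\,\bm e_j^\top\bm C_j\bm m_j-m_j^2\Tr\bm C_j^2\Big)+\sum_{j,k}\frac{2\,\partial_{jk}\Phi}{N^3}\,m_jm_k\,\bm e_j^\top\bm C_j\bm C_k\bm e_k .
\]
Since $\E|(\xi_n-q_n)m_j|\le Kh$ and $\x^*=\bm e_j+\bm m_j$, the estimates \eqref{eq:cov} show that this is $t\chi\sum_j\Gamma_j\E\partial_j\Phi+o(hw^{d+1})$.
\end{itemize}

Returning to $\tau=1$ by \eqref{eq:taylor}, we conclude that
\[
(1-tg'(r_n))\,\E[\Phi\bar\rho_n]=\chi\sum_j\Gamma_j\,\E\partial_j\Phi+o(hw^{d+1}).
\]
For $X_j=X_N(\zeta_j)$, this says that $\E[\Phi(X)X_n]=\sum_{j\le n}\zeta_j\E\partial_j\Phi(X)+o(1)$. The moments of Brownian motion satisfy this recursion exactly. Every nonconstant monomial has a factor of highest level, so induction on the degree proves (b). \qed

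\section{Proof of Theorem~\ref{thm:law}}

Let $\delta=N^{-1/(2p-3)}\ge N^{-1/5}$ and $\cE=N\delta^p=\sqrt{N\delta^3}$. Then $\lambda_N=1+\theta\delta^{p-2}$. Write $L=Z(\lambda_N,0)$. We show that for every $a\ge0$,
\begin{equation}\label{eq:goal}
\E\max\{a,\cE^{-1}\log L\}\longrightarrow\E\max\{a,\Xi_\theta\}.
\end{equation}
This implies the theorem. Indeed $\E(\log L)_-\le\E L^{-1}=1$, so the case $a=0$ gives the convergence of means. Moreover both sides are convex in $a$, and their right derivatives are the distribution functions.

\subsection{The random potential}

Use the parameters \eqref{eq:scale} with $\delta\le h\le h_0$. Put $s=\lambda_N-t=\epsilon h+\theta\delta^{p-2}$, so that $s/(\epsilon h)\to1$ uniformly in $h$. It\^o's formula in $u$ gives
\[
\dd\log Z(t,u)=\la\x\ra\cdot\dd\bm B_u+\tfrac N2\rho\,\dd u .
\]
Insert \eqref{eq:q} and the definition of $X_N$. At $m=u/s=(1+o(1))h\zeta$, the function \eqref{eq:V} becomes
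\begin{multline}\label{eq:potential}
V(m)=\log Z(t,0)+\sqrt{Nh^3}\Big(\int_0^\zeta X_N+M_N(\zeta)\Big)\\
-Nh^p\big(\kappa\zeta^p+O(h)\big)+(1+o(1))N\delta^{p-2}h^2\,\frac{\theta\zeta^2}4,
\end{multline}
where $M_N$ is the normalized stochastic integral. Doob's inequality and Theorem~\ref{thm:boundary}(a) give
\[
\E\sup_{\zeta\le A}M_N(\zeta)^2\le4\epsilon Ah^{-1}\max_{\zeta\le A}\nu(R_{1,2})\le4\epsilon A(A+o(1)).
\]
The same theorem, with $\epsilon=1$ and $\zeta=0$, gives $\partial_tD(t',0)\le K/(1-t')$ for $N^{-2/9}\le1-t'\le h_0$. Since this derivative is nondecreasing, $\E|\log Z(t,0)|\le D(t,0)+2\le K\log N$.

Take $h=\delta$. By Theorem~\ref{thm:boundary} and dominated convergence, the joint moments of $\int_0^\zeta X_N$ converge to those of $\int_0^\zeta B$. The bound $\E\int_0^AX_N^2\le K$ gives tightness in $C[0,A]$ and uniform integrability of the supremum. Hence $V/\cE$ is the sum of a process converging in law to
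\[
\mathcal P(\zeta)=\int_0^\zeta B+\frac{\theta\zeta^2}4-\kappa\zeta^p
\]
and a remainder whose supremum norm has mean at most $2A\sqrt\epsilon+o(1)$.

\subsection{The two bounds}

\paragraph{Lower bound.} Fix $\zeta_1,\dots,\zeta_n\in[0,A]$ and apply Proposition~\ref{prop:lower}, with $h=\delta$ and with $a\cE$ in place of $a$. Each square root there is at most $(A\sqrt\epsilon+o(1))\cE$. Hence the lower limit of the left side of \eqref{eq:goal} is at least
\[
\E\max\{a,\max_j\mathcal P(\zeta_j)\}-(n+2)A\sqrt\epsilon .
\]
Let $\epsilon\to0$, and then let the points $\zeta_j$ fill $[0,\infty)$.

\paragraph{Upper bound.} By Lemma~\ref{lem:positive} we may discard the negative cells. Fix a large $A$ and a small $h_0$, and divide the other cells into three classes:
\begin{itemize}
\item the cells $m<A\delta$, with total contribution $Z_{\rm in}$;
\item the shells $h\le m<2h$, for $h=2^jA\delta\le h_0$ and $j\ge0$, with contributions $Z^{(h)}$;
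\item the remaining cells, all with $m\ge h_0$, with total contribution $Z_{\rm out}$.
\end{itemize}
Since $a\ge0$,
\[
\log\Big(e^{a\cE}+Z_{\rm in}+\sum_hZ^{(h)}+Z_{\rm out}\Big)\le\log(e^{a\cE}+Z_{\rm in})+\sum_h\log(1+Z^{(h)})+\log(1+Z_{\rm out}).
\]
We estimate the expectation of each term separately, using a different splitting $\lambda_N=t+s$ for each scale.

For the first term, use Proposition~\ref{prop:upper} and \eqref{eq:potential} with $h=\delta$ and $\zeta\le2A$. After division by $\cE$, the upper limit is at most $\E\max\{a,\Xi_\theta\}+4A\sqrt\epsilon$.

For the shell $h$, use them with $\epsilon=1$ and $\frac12\le\zeta\le3$. If $h_0$ is small and $A$ is large, the second line of \eqref{eq:potential} is at most $-cNh^p$. The supremum of the middle term has second moment at most $KNh^3$. These constants do not depend on $A$. The inequality $(y-y_0)_+\le y^2/y_0$ gives
\[
\E\log(1+Z^{(h)})\le Kh^{3-p}+K\log N .
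\]
Since $\delta^{3-p}=\cE$, the sum over shells is at most $KA^{3-p}\cE+K\log^2N$.

Finally, $F(\lambda_N,m)\le-c$ for $m\ge h_0$ and large $N$. By \eqref{eq:frac} and \eqref{eq:Lambda} with a small fixed $\alpha$,
\[
\E\log(1+Z_{\rm out})\le\alpha^{-1}\sum_{m\ge h_0}\E Z_m^\alpha\longrightarrow0 .
\]
Let $N\to\infty$, then $\epsilon\to0$, then $A\to\infty$. This proves \eqref{eq:goal}. \qed

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The integral $e^{\ell_r(y)}$ has positive real part when $|\Im y|$ and $|\Im r|$ are small. So $\mathcal G(y,r)=\ell_r(y)e^{\ell_r(y)}$ is analytic there, and it is $O(e^{K|y|})$ for bounded $r$. A change of measure gives
\[
\psi(r)=\int_\R\mathcal G(y,r)\,e^{-y^2/2r}\frac{\dd y}{\sqrt{2\pi r}},
\]
and this is analytic for $\Re r>0$, $|\Im r|<c$. Since $0\le\psi(r)\le b^2r/2$, the function $F(\lambda,\cdot)$ is not constant. So every positive maximizer has finite order.

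Suppose that $F(\lambda,\cdot)$ vanishes to infinite order at $0$. We use the uniqueness argument of Borel summation (see \cite{Sokal}). Let $\Re r>0$, with $|r|$ small. Move the contour to the segment $\{y=\sqrt r\,z:\ z\in\R,\ |y|\le c_1\}$, continued by two horizontal half-lines, where $c_1$ is a small constant. On the half-lines $\Re(y^2/r)\ge c_1|y|/|r|$, so they contribute $O(e^{-c/|r|})$.

The function $\varsigma\mapsto\mathcal G(\varsigma z,\varsigma^2)$ is analytic and bounded for $|\varsigma|\le c/(1+|z|)$. On the segment, its value at $\varsigma=\sqrt r$ therefore differs from its Taylor polynomial of degree $2n-1$ by at most $(K|r|(1+z^2))^n$. For real $z$ outside the segment, the polynomial itself obeys this bound. Integrate against the Gaussian law of $z$. The integrated polynomial is the Taylor polynomial of $\psi$, which by assumption is $r^2/4\lambda$ when $n\ge3$. Thus
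\[
|\psi(r)-r^2/4\lambda|\le(Kn|r|)^n+Ke^{-c/|r|}.
\]
Choosing $n$ to be a small multiple of $1/|r|$ makes the right side $O(e^{-c/|r|})$. In the variable $\omega=1/r$, we obtain an analytic function on a right half-plane that is $O(e^{-c|\omega|})$. Such a function vanishes identically, because its logarithmic integral along a vertical line diverges. So $\psi(r)=r^2/4\lambda$ for all $r>0$, a contradiction.

Every maximizer thus has finite order and is isolated in the compact set $[0,b^2]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{Case (i).} Write $p=2k+2$. We use the sharp transition of sparse priors (compare \cite{BMR}), and shape its profile by Gaussian quadrature. Let $\pi$ be a probability measure with $k$ atoms. For large $a$ put $w=e^{-a^2/2}$. Let $x^*=0$ with probability $1-w$, and otherwise let $x^*=a+\beta$ with $\beta\sim\pi$. Set $r=1+2\zeta/a$ and $g_a(\zeta)=g(r)/(wa^2)$.

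Write $y_r=ra+\eta-\zeta$. Given $x^*=a+\beta$, the variable $\eta$ has law $\mathcal N(\zeta+r\beta,r)$. The posterior odds of $x^*\ne0$ are
\[
\frac{e^{a\eta}}{1-w}\int e^{(\eta-\zeta)\beta'-r\beta'^2/2}\,\dd\pi(\beta').
\]
So $m_r/a\to\ind\{\eta>0\}$ for $\eta\neq0$. At fixed $\eta$, every $\zeta$-derivative of $m_r/a$ is bounded uniformly in $a$. Since $g(r)=\E[x^*m_r]$, it follows that
\[
g_a(\zeta)\longrightarrow g_\infty(\zeta)=\int\P(z\le\zeta+\beta)\,\dd\pi(\beta),
\]
together with all derivatives, locally uniformly in $\zeta$ and $\pi$.

Let $\dd\tilde\pi\propto e^{-\beta^2/2}\dd\pi$ be normalized to have mass one. Then
\[
g_\infty'(\zeta)/g_\infty'(0)=e^{-\zeta^2/2}\int e^{-\zeta\beta}\dd\tilde\pi(\beta).
\]
Choose $\tilde\pi$ to be the $k$-point Gauss--Hermite rule. Its error $\E f(z)-\int f\dd\tilde\pi$ is $k!/(2k)!$ times a value of $f^{(2k)}$. So the displayed ratio is less than one for $\zeta\ne0$, and equals $1-k!\,\zeta^{2k}/(2k)!+O(\zeta^{2k+1})$.

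The first $2k-1$ moments are local coordinates on the probability measures with $k$ atoms. They determine the derivatives of orders $1,\dots,2k-1$ of the ratio at zero through an invertible triangular map. By Brouwer's theorem, for large $a$ we may therefore perturb $\pi$ by $o(1)$ so that $g_a''(0)=\dots=g_a^{(2k)}(0)=0$. The derivative $g_a^{(2k+1)}$ remains negative on a fixed neighborhood of zero. Hence, on any given compact interval and for large $a$, the function $g_a'$ is maximal only at zero. Together with $0\le g_a\le2$, which handles large $|\zeta|$, this shows that
\[
g(r)-g(1)-(r-1)g'(1)
\]
has the sign of $1-r$ for all $r\ge0$, and vanishes to order exactly $2k+1$ at $r=1$.

Finally, $g'(1)-g(1)=wa^2(ag_a'(0)/2-g_a(0))>0$ for large $a$. Translating the prior leaves $\E x^{*2}-g(r)$ unchanged, so a suitable translation adds the constant $g'(1)-g(1)$ to $g$. For the translated prior and $\lambda=1/g'(1)$, the last display equals $\frac2\lambda\partial_qF(\lambda,r/\lambda)$. So $q^*=1/\lambda$ is the unique maximizer, and its order is $2k+2$.

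\emph{Case (ii).} Up to a reflection, the prior has third moment $\sqrt2$, and $v_r=1+\sqrt2\,m_r-m_r^2$. The process $m_r$ is a martingale with quadratic variation $v_r^2\dd r$. It\^o's formula and Jensen's inequality give
\[
g''(r)=6\,\E[v_r^2-v_r^3]\le6\big(g'(r)-g'(r)^{3/2}\big).
\]
As $g'(0)=1$, we get $g'\le1$ everywhere. Also $g''(0)=0$, and one more application of It\^o's formula gives $g'''(0)=-18$. Hence $g(r)<r$ for all $r>0$, and $F(1,q)=-\frac38q^4+O(q^5)$.
\end{proof}

\end{document}
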